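# THE MINIMUM VOLUME OF LOCALLY PRIVATE QUANTILE CONFIDENCE SETS: AN ITERATED-LOGARITHM LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Fisher information of a reporting channel does not determine how small a joint confidence set for quantiles can be. We find the minimum volume for $k$ quantiles and $n$ users under ε-local differential privacy, over all interactive protocols and all shapes of set. For densities on $[0,1]$ between $1-\eta$ and $1+\eta$, its $k$th root is asymptotic to

$$\sqrt{\frac{2e}{\pi\kappa}}\;\frac{\log\log k}{(1-\eta)\sqrt n},$$

for growing $k$ up to nearly $\sqrt n$. The constant $\kappa$ is explicit and changes form at $\varepsilon=\log 3$. Below this threshold, worst-case coverage tends to zero. Above it, a new protocol with one report per user has coverage tending to one. The Fisher calculation misses the factor $\log\log k$. This factor persists when $\eta$ has order $(\log k)^{-\gamma}$ with $\gamma<1$. For $\gamma>1$ and equally spaced levels it disappears, and optimized unary encoding after localization is optimal among all protocols.

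## 1 INTRODUCTION

Distributions of income or waiting time are often published as tables of percentiles. The volume of a joint confidence set measures how much of such a table remains uncertain. We ask how small this volume can be under ε-local differential privacy (LDP), for the target

$$\boldsymbol Q=(Q_1,\dots,Q_k)^\top,\qquad Q_j=F^{-1}(\tau_j),\qquad 0<\tau_1<\dots<\tau_k<1 .$$

Anonymous (2026), extending the online method of Liu et al. (2023), treat this as a choice of channel. Users privatize their category among $k$ learned thresholds, and the server picks from a finite library the channel with the smallest Wald ellipsoid. For fixed $k$ and a fixed locally Hölder density, the $k$th root of its volume has order $n^{-1/2}$, with a constant bounded in $k$. This is the order suggested by private efficiency theory (Steinberger, 2024). Their analysis leaves open whether other protocols or shapes do better, and whether this volume is compatible with coverage that is uniform in the density.

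Other work measures error in a norm. Cormode et al. (2019) and Edmonds et al. (2020) bound the error of threshold queries, and Aamand et al. (2025) determine the cost of one quantile on a finite domain. Liu & Hu (2026) construct simultaneous intervals of width $O\{(\log k)^{3/2}/\sqrt n\}$ for Hölder densities. Liu, Chang & Hu (2026) show that the minimax integrated squared quantile error has order $(\log n)^2/n$, even under interaction.

Two obstacles separate these results from the volume problem. First, volume hardly registers errors shared by many coordinates. A typical quantile is uncertain by about $(\log k)/\sqrt n$, but most of that error can be shared with its neighbors. Lower bounds for norms therefore do not transfer. Second, an interactive protocol can move its queries toward the targets, and a lower bound must limit how well it does so.

Our starting observation is that the shared error costs volume indirectly. At resolution $n^{-1/2}$, a quantile may occupy any of about $\log k$ positions, so the server must learn $F$ at most of them. Learning $F$ at $m$ positions multiplies the error by order $\log m$. These new errors are separate for different quantiles, and each enters the volume. Taking $m\approx\log k$ gives the iterated logarithm.

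We prove this law with its exact constant. The upper bound uses a new staircase channel that exploits the small total probability of the regions around the quantiles. The lower bound combines approximate translation invariance of the posterior with an inequality that converts observed information into volume.

Sections 2 and 3 give the construction and the theorems. Section 4 evaluates the constants, and Section 5 concludes. All proofs are in the appendices.

## 2 CONSTRUCTING A SET OF MINIMUM VOLUME

### 2.1 Protocols and the size criterion

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $[0,1]$. An *ε-LDP protocol* produces a transcript $T$ whose conditional density, with respect to a fixed measure, is

$$\prod_{i=1}^nK_i(T,X_i),\qquad K_i(T,x)\le e^\varepsilon K_i(T,x')\quad\text{for all }x,x'. \tag{1}$$

This includes every blackboard protocol with countable message alphabets whose whole transcript is ε-private for each user: take $K_i$ to be the product of the probabilities of user $i$'s messages. Users may speak repeatedly, and public randomness is part of $T$. A confidence set is any jointly measurable $\mathcal C(T)\subset\mathbb R^k$, and

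$$\operatorname{size}(\mathcal C)=\operatorname{Vol}(\mathcal C)^{1/k}.$$

Fix $\varepsilon>0$, $\eta_0\in(0,1)$ and $\gamma\ge0$. Write $\ell=\log k$ and $L=\log\log k$, and put

$$\eta=\eta_0\ell^{-\gamma},\qquad a=1-\eta,\qquad \mathcal F_\gamma=\{\text{densities } f:\|f-1\|_\infty\le\eta\}. \tag{2}$$

Let $\tau_0=0$, $\tau_{k+1}=1$ and $g=\min_j(\tau_{j+1}-\tau_j)$. Limits are taken along any sequence of designs with

$$k\to\infty,\qquad \sqrt n\,g\ge\ell^{5+\gamma}. \tag{3}$$

Thus $n\ge k^2$, and $n$ may grow arbitrarily fast relative to $k$. Constants $C$ depend only on fixed parameters.

### 2.2 Information in a region of small probability

Put $\lambda=e^\varepsilon-1$ and $\varsigma=\sqrt{1+e^\varepsilon}$, and define

$$(\kappa,p,p_0,p_1)=\begin{cases}\left(\dfrac{\sinh^2\varepsilon}{4},\ \dfrac1{1+e^\varepsilon},\ \dfrac{1+e^{-\varepsilon}}4,\ \dfrac{3-e^\varepsilon}4\right),&\varepsilon\le\log3,\\[3mm]\left(\dfrac{\lambda^2}{(1+\varsigma)^2},\ \dfrac1{2+\varsigma},\ \dfrac1{1+\varsigma},\ 0\right),&\varepsilon>\log3.\end{cases} \tag{4}$$

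**Lemma 2.1** (A design and its dual certificate)**.** *We have $(1-p)p_0+pp_1=p$ and*

$$\kappa=\frac{\lambda^2}{1+\lambda p}\left\{(1-p)p_0(1-p_0)+e^{-\varepsilon}p\,p_1(1-p_1)\right\}. \tag{5}$$

*Let $\mu=\lambda-2\sqrt\kappa>0$. For every $m\in[e^{-\varepsilon},1]$ there is a number $c(m)$ such that*

$$\{\rho-c(m)\}^2\le\kappa+\mu(\rho-1)\qquad\text{for all }\rho\in[m,e^\varepsilon m]. \tag{6}$$

Identity (5) gives the information of the channel below. Applying (6) to likelihood ratios, which have mean one, will show that no protocol has more.

### 2.3 Localization, anchoring, and arc reports

In this subsection and the next, $\gamma<1$. Put $\nu=L^{-1/4}$ and split the users into groups of sizes $n_1=n_2=\lceil\nu n\rceil$ and $n_3=n-2n_1$.

The first two groups use a Gaussian version of the vector randomizer of Duchi et al. (2018). Suppose $\|v(x)\|_2\le B$. The user reports a standard Gaussian vector $G$ and a sign $\sigma$ with conditional mean $\tanh(\varepsilon/2)B^{-1}\|v(X)\|_2\operatorname{sign}\langle G,v(X)\rangle$. This report is ε-LDP, and $Z=\sqrt{\pi/2}\coth(\varepsilon/2)B\sigma G$ satisfies

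$$\mathbb E(Z\mid X)=v(X),\qquad \mathbb E\langle u,Z\rangle^2\le CB^2\|u\|_2^2. \tag{7}$$

**Stage 1: localization.** We use a Robbins–Monro recursion with tree scores, as do Liu & Hu (2026). The current thresholds define $k+1$ categories, which we place in order at the leaves of a balanced binary tree. Let $v(x)$ indicate the leaf of $x$ and its ancestors. Then $\mathbf 1\{x\le q_{t-1,j}\}=\langle u_j,v(x)\rangle$, with $\|u_j\|_2^2$ and $\|v(x)\|_2^2$ at most $C\ell$. Starting from $q_{0,j}=\tau_j$, update

$$q_{t,j}=\Pi_{[0,1]}\left[q_{t-1,j}+\frac{\tau_j-\langle u_j,Z_t\rangle}{at}\right]. \tag{8}$$

Put $q_j=q_{n_1,j}$ and $W=\lceil L\ell\rceil$. Window $j$ is $I_j=q_j+n^{-1/2}[-W,W)$, with local coordinate $y=\sqrt n(x-q_j)$. *Retain* it if it lies in $[0,1]$ and meets no other window. Group the retained windows, from left to right, into blocks of $\lceil L^{3/2}\rceil$; the last block may be shorter.

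**Stage 2: anchoring.** Let $h_j(x)$ be the fraction of $I_j$ lying to the right of $x$, and put

$$A_j=\sqrt n\{\mathbb Eh_j(X)-\tau_j\},\qquad B_j=\sqrt n\,\mathbb P(X\in I_j).$$

Apply (7) to the vector listing the indicators of the retained windows and the differences of consecutive functions $h_j$. Its squared norm is at most two. Averaging gives an unbiased estimate $\widehat B_j$ of $B_j$. Summing differences gives an unbiased estimate $\widehat A_j$ of $A_j-A_{l(j)}$, where $l(j)$ is the first window in the block of $j$.

**Stage 3: arc reports.** Define a reference law for a bit $\beta$ and a set $S\subset[0,1]$. Draw $\beta\sim\operatorname{Bernoulli}(p)$, and set $\mathbf 1_S=\beta$ outside the retained windows. Put

$$M=\lceil L^2\ell^{1-\gamma}\rceil,\qquad R=\lceil LM\rceil,\qquad H=\sum_{m\le R}1/m .$$

Given $\beta$, treat the retained windows independently, each as a circle:

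1. Draw $m\in\{1,\dots,R\}$ with probability $1/(mH)$.
2. Cut the circle into $m$ equal arcs, with a uniform rotation.
3. Put each arc in $S$ independently with probability $p_\beta$.

Every point belongs to $S$ with probability $p$. A user holding $x$ reports $(\beta,S)$ from the density

$$\{1+\lambda\mathbf 1_S(x)\}/(1+\lambda p) \tag{9}$$

relative to this reference law. This is an ε-LDP staircase channel in the sense of Kairouz et al. (2016).

For a nonzero integer $\omega$, let $e_\omega(y)=e^{\mathrm i\pi\omega y/W}$, and let $\xi_{j,\omega}$ be the average of $\mathbf 1_Se_{-\omega}$ over window $j$. Decode the report by

$$Z_j(y)=\frac{\lambda e^{-\varepsilon\beta}}\kappa\sum_{0<|\omega|<M}\Big(1-\frac{|\omega|}M\Big)\frac{e_\omega(y)}{2\pi\mathrm i\omega}\frac{\xi_{j,\omega}}{w_\omega},\qquad w_\omega=\frac1H\sum_{m\le R}\frac{\sin^2(\pi\omega/m)}{\pi^2\omega^2}. \tag{10}$$

### 2.4 The joint confidence set

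Let $\overline Z_j$ be the Stage-3 average and let $a'=(1-\nu)a$. Define

$$\widehat\Phi_j(z)=\widehat A_j+\frac{\widehat B_jz}{2W}+\sqrt n\,\overline Z_j(z),\qquad \Psi_j(y)=a'y+\max_{z\in\mathbb Z\cap[-W,y]}\{\widehat\Phi_j(z)-a'z\},$$

and

$$s=\frac{(1-\gamma)L}{\pi\sqrt\kappa},\qquad r_n=\frac{\sqrt{2\pi e}\,s}{a\sqrt n}. \tag{11}$$

Let $\varphi_s$ be the $N(0,s^2)$ density and $\mathsf c$ the standard Cauchy density. For $\boldsymbol y\in\mathbb R^k$, put

$$\widehat{\mathsf p}(\boldsymbol y)=\prod_{j\text{ not retained}}\mathsf c(y_j)\prod_{\text{blocks }\mathcal B}\ \sum_{u\in\mathbb Z}\frac1{4(1+u^2)}\prod_{j\in\mathcal B}\mathsf p_j(y_j\mid u),$$

where

$$\mathsf p_j(y\mid u)=(1-\nu)a'\varphi_s\{\Psi_j(y)+u\}\mathbf 1\{|y|<W\}+\nu\,\mathsf c(y).$$

The integer $u$ stands for the unknown offset shared by a block. Given $\delta>0$, report

$$\mathcal C_\delta=\left\{\theta:\widehat{\mathsf p}\big(\sqrt n(\theta-\boldsymbol q)\big)\ge\{(1+\delta)\sqrt n\,r_n\}^{-k}\right\}. \tag{12}$$

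Each $\Psi_j$ has slope $a'$ and only upward jumps, so $\int\mathsf p_j(y\mid u)\,dy\le1$. Hence $\int\widehat{\mathsf p}\le1$, and $\operatorname{size}(\mathcal C_\delta)\le(1+\delta)r_n$ for every transcript.

## 3 THEORETICAL RESULTS

Call a sequence $r$ a *volume threshold* for a class $\mathcal F$ if the following hold for every $\delta\in(0,1)$.

**(i)** Every sequence of ε-LDP protocols and confidence sets satisfies
$$\inf_{f\in\mathcal F}\mathbb P_f\{\boldsymbol Q\in\mathcal C,\ \operatorname{size}(\mathcal C)\le(1-\delta)r\}\to0.$$

**(ii)** Some such sequence has $\operatorname{size}(\mathcal C)\le(1+\delta)r$ always, and $\inf_{f\in\mathcal F}\mathbb P_f(\boldsymbol Q\in\mathcal C)\to1$.

In that case, the smallest size that can be guaranteed with uniform coverage $1-\alpha$ is $\{1+o(1)\}r$, for every fixed $\alpha\in(0,1)$.

### 3.1 The iterated-logarithm law

**Theorem 3.1** (Minimum volume)**.** *Suppose $0\le\gamma<1$ and (3) holds. Then*

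$$r_n=(1-\gamma)\sqrt{\frac{2e}{\pi\kappa}}\;\frac{\log\log k}{(1-\eta)\sqrt n}$$

*is a volume threshold for $\mathcal F_\gamma$. Part (i) holds with the infimum restricted to infinitely differentiable densities. Part (ii) is attained by (12), with one report per user.*

The threshold does not depend on how the levels are arranged, subject to (3).

For comparison, let $\Sigma$ be the score covariance of optimized unary encoding (OUE; Wang et al., 2017), one of the channels of Anonymous (2026). Cumulative summation has determinant one, so Hadamard's inequality gives $\det(\Sigma)^{1/k}\le\sinh^{-2}(\varepsilon/2)+O(1/k)$. Their ellipsoid therefore has pointwise size $O(n^{-1/2})$, with no growing factor in $k$. Theorem 3.1 is consistent with that pointwise result. It shows that any set always of that size has worst-case coverage tending to zero.

Equicontinuity does not remove the factor. The least favorable densities in Appendix D satisfy $|f(x)-f(x')|\le C\eta\min\{1,\sqrt n|x-x'|\}$. When $\log k\asymp\log n$, they share the modulus of continuity $C\{\log(e/|x-x'|)\}^{-\gamma}$.

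The factor is caused by privacy. Without privacy, one can invert Pearson's statistic for the $k+1$ cell counts. The image of that set under $F$ has a distribution-free law, so passing from the uniform density to $\mathcal F_\gamma$ costs at most a factor $1/a$ in size.

### 3.2 When frequency estimation is optimal

**Theorem 3.2** (The regular regime)**.** *Suppose $\gamma>1$, $\tau_j=j/(k+1)$, and (3) holds. Then*

$$\frac{\sqrt{2\pi e}}{\sinh(\varepsilon/2)\sqrt n}$$

*is a volume threshold for $\mathcal F_\gamma$. It is attained by an ellipsoid, using Stage 1 followed by OUE.*

Here $\sinh^{-2}(\varepsilon/2)$ is the familiar variance constant for large-alphabet frequency estimation (Wang et al., 2017; Ye & Barg, 2018). The two theorems place the transition at a density uncertainty of about $1/\log k$. At that level, the error from linearizing $F$ across the unresolved positions of a quantile matches the private noise.

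**Corollary 3.3** (General reference density)**.** *Let $f_*$ be a positive continuous density on $[0,1]$, with quantiles $Q_j^*$. If $\gamma>0$, the thresholds of both theorems, multiplied by $\prod_jf_*(Q_j^*)^{-1/k}$, are volume thresholds for $\{f:\|f/f_*-1\|_\infty\le\eta\}$.*

## 4 NUMERICAL VALUES

| $\varepsilon$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| Arc report, $\kappa$ | 0.0679 | 0.345 | 2.69 | 40.2 |
| OUE, $\sinh^2(\varepsilon/2)$ | 0.0638 | 0.272 | 1.38 | 13.2 |
| Ratio | 1.06 | 1.27 | 1.95 | 3.05 |

Table 1: Information constants, computed from the formulas above.

The ratio always exceeds one and tends to four as $\varepsilon\to\infty$. The gain comes from the bit $\beta$, which treats almost the whole population as a single category.

Theorem 3.1 is asymptotic. Its leading term exceeds that of Theorem 3.2 only at very large $k$: for densities close to uniform, one needs at least $\log\log k>\pi$. We do not claim that (12) improves on Wald ellipsoids at moderate $k$.

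## 5 CONCLUDING REMARKS

The minimum volume for bounded densities is governed by two nested estimation problems. The first leaves about $\log k$ possible positions for each quantile, and the second must recover the distribution function across those positions. Interaction cannot remove either cost, and the arc report attains the resulting constant.

We have not determined the constant at $\gamma=1$, the regular-regime constant for unequal levels, or the behavior when $k$ is within logarithmic factors of $\sqrt n$. Second-order terms would show where the two regimes meet at practical sample sizes.

## A MECHANISM LEMMAS AND PROOFS

*Proof of Lemma 2.1.* If $e^\varepsilon\le3$, then $(1-p)p_0=p(1-p_1)=1/4$. The braces in (5) equal $(1+e^{-\varepsilon})/8$, and $1+\lambda p=2/(1+e^{-\varepsilon})$. If $e^\varepsilon>3$, then $(1-p)p_0=p$. The braces equal $p\varsigma/(1+\varsigma)$, and $1+\lambda p=p\varsigma(1+\varsigma)$. This proves both identities.

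In the two cases, $\mu$ equals $\cosh\varepsilon-1$ and $\lambda(\varsigma-1)/(\varsigma+1)$, respectively. Take $c(m)=m+(\lambda m-\mu)_+/2$. The function $\{\rho-c(m)\}^2-\mu(\rho-1)$ is convex in $\rho$. Evaluating it at the endpoints of $[m,e^\varepsilon m]$ gives the maximum

$$\Gamma(m)=\tfrac14(\lambda m-\mu)_+^2+\mu(1-m).$$

The function $\Gamma$ is convex, and $\Gamma(1)=\kappa$. At $m=e^{-\varepsilon}$ we have $\lambda m=1-m$, which is at least $\mu$ exactly when $e^\varepsilon\le3$. In that case $\Gamma(m)=(1-m+\mu)^2/4=\kappa$. Otherwise $\Gamma(m)=\mu(1-m)=\kappa$. Hence $\Gamma\le\kappa$ on $[e^{-\varepsilon},1]$. □

For coefficients satisfying $\alpha_{-\omega}=\overline{\alpha_\omega}$, $0<|\omega|<M$, write

$$Z_j[\alpha]=\lambda\kappa^{-1}e^{-\varepsilon\beta}\sum_\omega\alpha_\omega\xi_{j,\omega}/w_\omega.$$

**Lemma A.1** (Moments of the arc report)**.** *Conditionally on Stage 1, for distinct retained windows $j$ and $l$,*

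$$\mathbb E(Z_j[\alpha]\mid X)=\mathbf 1\{X\in I_j\}\sum_\omega\alpha_\omega e_{-\omega}\big(\sqrt n(X-q_j)\big),$$

$$\mathbb EZ_j[\alpha]^2\le\frac{1+o(1)}\kappa\sum_\omega\frac{|\alpha_\omega|^2}{w_\omega},\qquad \mathbb EZ_j[\alpha]Z_l[\alpha']=0 .$$

*Moreover, $1/w_\omega\le CH|\omega|$ for $0<|\omega|<M$, and $1/w_\omega\le\{2+o(1)\}H|\omega|$ uniformly for $L\le|\omega|<M$.*

*Proof.* Work first under the reference law, given $\beta$, and put $v_\beta=p_\beta(1-p_\beta)$. With $m$ arcs, the probability that two points share an arc has $\omega$th Fourier coefficient $m\sin^2(\pi\omega/m)/(\pi\omega)^2$. The covariance function of $\mathbf 1_S$ in a window therefore has coefficients $v_\beta w_\omega$. Thus the $\xi_{j,\omega}$ are centered and orthogonal, with second moments $v_\beta w_\omega$. For a point $y$ of window $j$,

$$\mathbb E\{\xi_{j,\omega}\mathbf 1_S(y)\mid\beta\}=v_\beta w_\omega e_{-\omega}(y).$$

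For $x\notin I_j$, the variables $\xi_{j,\omega}$ are conditionally independent of $\mathbf 1_S(x)$. Multiplying by (9) and using (5) gives the conditional mean. The mixed moment vanishes because at least one of the two windows does not contain $x$.

If $x$ lies in no retained window, the density (9) equals $e^{\varepsilon\beta}/(1+\lambda p)$. By (5), the conditional second moment is then exactly $\kappa^{-1}\sum|\alpha_\omega|^2/w_\omega$. For other $x$, privacy makes it at most $e^\varepsilon$ times larger. The windows have total probability at most $4kW/\sqrt n=o(1)$, which proves the second-moment bound.

Finally, $R\ge L|\omega|$. The terms $2|\omega|\le m\le4|\omega|$ give $w_\omega\ge1/(CH|\omega|)$. For each fixed $b>1$, the terms $|\omega|/b\le m\le b|\omega|$ form a Riemann sum for $|\omega|\int_{1/b}^b\sin^2(\pi/u)\,du$. The integral tends to $\pi^2/2$ as $b\to\infty$, proving the last claim. □

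## B PROOF OF THE UPPER BOUND IN THEOREM 3.1

All estimates are uniform over $\mathcal F_\gamma$. Put $y_j=\sqrt n(Q_j-q_j)$. By (12), it suffices to prove

$$-k^{-1}\log\widehat{\mathsf p}(\boldsymbol y)\le\log(\sqrt{2\pi e}\,s/a)+o_{\mathbb P}(1). \tag{13}$$

*Step 1: localization.* Since $f\ge a$, equations (7) and (8) give

$$\mathbb E(q_{t,j}-Q_j)^2\le(1-2/t)\,\mathbb E(q_{t-1,j}-Q_j)^2+C\ell^2/t^2 .$$

Induction from $t=2$ bounds the left side by $C\ell^2/t$. Hence

$$\mathbb Ey_j^2\le C\ell^2/\nu,\qquad \mathbb Ey_j^2/W^2\le CL^{-7/4}. \tag{14}$$

Call $j$ *good* if its window is retained and $|y_j|<W$, and *bad* otherwise. The quantiles are at distance at least $g/2$ from each other and from the endpoints, and $W=o(\sqrt n\,g)$. The windows with $|y_j|<W$ therefore lie in $[0,1]$ and are separated by more than a window length. Each remaining window meets at most one of them. The number of bad indices is thus at most $2\#\{j:|y_j|\ge W\}$, and its expectation is at most $CkL^{-7/4}$.

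*Step 2: local expansion.* Condition on Stage 1 in Steps 2–4. Let $\Phi_j(y)=\sqrt n\{F(q_j+y/\sqrt n)-\tau_j\}$, so that $\Phi_j(y_j)=0$. On a retained window,

$$\Phi_j(y)=A_j+\frac{B_jy}{2W}+P_j(y).$$

Here $P_j$ has mean zero and extends to a $2\eta$-Lipschitz function of period $2W$. Its $\omega$th Fourier coefficient is

$$\frac{\sqrt n}{2\pi\mathrm i\omega}\,\mathbb E\big[\mathbf 1\{X\in I_j\}e_{-\omega}\big(\sqrt n(X-q_j)\big)\big].$$

By Lemma A.1, $\sqrt n\,\mathbb EZ_j$ is the Fejér mean of $P_j$ of order $M$. It differs from $P_j$ by at most $C\eta W(\log M)/M\le C$. By (7), the mean squared errors of $\widehat A_j$ and $\widehat B_j$ are at most $CL^{3/2}/\nu$. With $U_j=\sqrt n(\overline Z_j-\mathbb EZ_j)$, we obtain

$$E_j:=\max_z|\widehat\Phi_j(z)+A_{l(j)}-\Phi_j(z)-U_j(z)|,\qquad \mathbb EE_j^2=o(L^2). \tag{15}$$

*Step 3: the arc noise.* Both $H$ and $\log M$ are asymptotic to $(1-\gamma)L$. Lemma A.1 gives

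$$\mathbb EU_j(y)^2\le\frac{1+o(1)}\kappa\cdot\frac{H\log M}{\pi^2}+O(H\log L)=\{1+o(1)\}s^2. \tag{16}$$

Since $M/W\le2L$, it also gives, for $h\ge1$,

$$\mathbb E\{U_j(y-h)-U_j(y)\}^2\le CH\sum_{\omega=1}^M\frac{\min(1,\omega h/W)^2}\omega\le CL\log(Lh). \tag{17}$$

For large $k$ we have $|Z_j(y)|\le CMH\le\ell^2$. All joint fourth cumulants of the variables $U_j(y)$ are therefore $O(\ell^8/n)=o(1)$. Also $|\mathbb EZ_j(y)|\le4\ell^2W/\sqrt n$, so $\operatorname{Cov}\{U_j(y),U_l(y')\}=o(1)$ for $j\ne l$.

For centered variables,

$$\operatorname{Cov}(U^2,U'^2)=2\operatorname{Cov}(U,U')^2+\operatorname{cum}(U,U,U',U'). \tag{18}$$

Put $z_j=\lfloor y_j\rfloor$. Equations (16) and (18) and Chebyshev's inequality yield

$$\sum_{j\text{ good}}U_j(z_j)^2\le\{1+o_{\mathbb P}(1)\}ks^2. \tag{19}$$

*Step 4: the running maximum.* Fix a good $j$. For integers $h\ge0$, put $\Delta_h=U_j(z_j-h)-U_j(z_j)$, and let $E_j'=\max_{h\ge0}(\Delta_h-\nu ah)$. Within the window, $\Phi_j(z_j)\ge-2$ and $\Phi_j(z_j-h)\le-ah$. The definition of $\Psi_j$ therefore gives

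$$|\Psi_j(y_j)+A_{l(j)}-U_j(z_j)|\le E_j+E_j'+2 .$$

By (17) and the cumulant bound, $\mathbb E\Delta_h^4\le CL^2\log^2(Lh)$. Consequently,

$$\mathbb EE_j'^2\le\Big(\sum_{1\le h\le L}\mathbb E\Delta_h^4\Big)^{1/2}+\sum_{h>L}\frac{\mathbb E\Delta_h^4}{(\nu ah)^2}\le CL^{3/2}\log^2L=o(L^2).$$

Combining this with (15) and (19) by the triangle inequality in $\mathbb R^k$,

$$\sum_{j\text{ good}}\{\Psi_j(y_j)+\lfloor A_{l(j)}\rfloor\}^2\le\{1+o_{\mathbb P}(1)\}ks^2. \tag{20}$$

*Step 5: evaluation at the truth.* In the block beginning with window $l$, keep only the term $u=\lfloor A_l\rfloor$ of $\widehat{\mathsf p}$. Since $|A_l|\le2(|y_l|+W)$, its weight contributes at most $C(L+y_l^2/W^2)$ to $-\log\widehat{\mathsf p}$. There are at most $kL^{-3/2}+1$ blocks. By (14), the total contribution of the weights is $o_{\mathbb P}(k)$.

A bad index contributes at most $-\log\{\nu\,\mathsf c(y_j)\}\le C(L+y_j^2/W^2)$. By Step 1, these contributions also sum to $o_{\mathbb P}(k)$.

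For good indices keep the Gaussian term. By (20), they contribute at most

$$k\log(\sqrt{2\pi}\,s/a)+k/2+o_{\mathbb P}(k).$$

This proves (13). □

## C LOWER-BOUND TOOLS

The first lemma is a form of Hilbert's inequality. Its constant corresponds to the factor $\pi^{-1}\log$ known from private prefix sums (Henzinger et al., 2023). Cosine-squared priors and information calculations based on (1) are standard; see Barnes et al. (2020) and Liu, Chang & Hu (2026).

For an integer $m\ge2$, put $H_m=\sum_{h=1}^m(1/h-1/m)=\log m+O(1)$, and define

$$d_m(0)=0,\qquad d_m(h)=-\frac{(1-|h|/m)_+}{hH_m}\quad(h\ne0),\qquad \psi_m(z)=\sum_{h\le z}d_m(h).$$

The peak $\psi_m$ takes values in $[0,1]$, vanishes for $|z|\ge m$, and has total variation two. Also $\psi_m(-1)=\psi_m(0)=1$ and $\psi_m(1)\ge1-1/H_m$.

**Lemma C.1.** *Every square-summable real sequence $v$ satisfies*

$$\sum_z\Big\{\sum_hd_m(h)v_{z+h}\Big\}^2\le\frac{\pi^2}{H_m^2}\sum_zv_z^2 .$$

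*Proof.* The function $\sum_hd_m(h)e^{\mathrm ihx}$ is a Fejér mean of $-\mathrm i(\pi-x)/H_m$ on $(0,2\pi)$. Its modulus is thus at most $\pi/H_m$. Apply Parseval's identity. □

The Haar vectors in $\mathbb R^{2^d}$ are the all-ones vector and, for each dyadic block of length at least two, the vector equal to $1$ on its left half, $-1$ on its right half, and zero elsewhere. The *Haar prior of amplitude $A$* gives them independent coefficients with density $A^{-1}\cos^2\{\pi u/(2A)\}$ on $[-A,A]$. Write $\varpi$ for the joint density of the coefficients.

**Lemma C.2.** *Under this prior, every coordinate has absolute value at most $(d+1)A$. If $v$ is the coefficient vector of a translate of $\psi_m$, then $-\partial_v^2\log\varpi\ge0$ and*

$$\mathbb E(\partial_v\log\varpi)^2=\mathbb E(-\partial_v^2\log\varpi)\le\pi^2(d+1)/A^2 .$$

*Proof.* Each coordinate meets $d+1$ Haar vectors. Direct integration shows that both expectations equal $\pi^2\|v\|_2^2/A^2$, and $\log\cos^2$ is concave. The coefficient of a block is at most half the variation of the peak within it, in absolute value. Each level, and the constant vector, therefore contributes at most one to $\|v\|_2^2$. □

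The next lemma turns observed information into a strong converse for volume. Here $\Delta$ denotes the Laplacian.

**Lemma C.3** (Observed information and volume)**.** *Let $k\to\infty$. Suppose $\boldsymbol t\in\mathbb R^k$ has a conditional density $\mathsf p_Y$ given $Y$ that is continuous, compactly supported, and smooth where positive. Suppose that, for some deterministic $s=s_k>0$,*

$$\mathbb E\Big\{-\frac{s^2}k\Delta\log\mathsf p_Y(\boldsymbol t)-1\Big\}_+\to0. \tag{21}$$

*If $\operatorname{size}(B_Y)\le c\sqrt{2\pi e}\,s$ for a fixed $c<1$, then $\mathbb P(\boldsymbol t\in B_Y)\to0$.*

*Proof.* Rescale so that $s=1$. The Euclidean logarithmic Sobolev inequality (Weissler, 1978) states that, for $\phi\in H^1(\mathbb R^k)$ with $\int\phi^2=1$,

$$\int\phi^2\log\phi^2\le\frac k2\log\Big(\frac2{\pi ek}\int\|\nabla\phi\|_2^2\Big).$$

If $\phi$ vanishes outside a set of volume $1/h$, Jensen's inequality bounds the left side below by $\log h$. By homogeneity, every such $\phi$, normalized or not, satisfies

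$$4\int\|\nabla\phi\|_2^2\ge2\pi ek\,h^{2/k}\int\phi^2. \tag{22}$$

Apply this to $\phi=(\sqrt{\mathsf p_Y}-\sqrt h)_+$, which is allowed because $\operatorname{Vol}\{\mathsf p_Y>h\}\le1/h$. Integration by parts gives

$$4\int\|\nabla\phi\|_2^2=\int\nabla(\mathsf p_Y-h)_+\cdot\nabla\log\mathsf p_Y=\int(\mathsf p_Y-h)_+(-\Delta\log\mathsf p_Y).$$

By (21), the expectation of this quantity is at most $k[\mathbb P\{\mathsf p_Y(\boldsymbol t)>h\}+o(1)]$.

Put $h_u=e^{uk}(2\pi e)^{-k/2}$ and $P(u)=\limsup\mathbb P\{\mathsf p_Y(\boldsymbol t)>h_u\}$. Take $h=h_u$ and $u'>u>0$. Then

$$\mathbb E\int\phi^2\ge\{1-e^{-(u'-u)k/2}\}^2\,\mathbb P\{\mathsf p_Y(\boldsymbol t)>h_{u'}\},$$

so (22) gives $P(u')\le e^{-2u}P(u)$. Iterating over a partition of $[u/2,u]$ into $m$ parts yields $P(u)\le e^{-um}$ for every $m$. Hence $P(u)=0$ for all $u>0$.

Finally, $\mathbb P(\boldsymbol t\in B_Y)\le\mathbb P\{\mathsf p_Y(\boldsymbol t)>h_u\}+(ce^u)^k$. Choose $u>0$ with $ce^u<1$. □

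## D PROOF OF THE LOWER BOUND IN THEOREM 3.1

Fix $\delta$ and a sequence of protocols. Replace $\mathcal C$ by the empty set whenever its size exceeds $(1-\delta)r_n$. It suffices to construct a prior on smooth members of $\mathcal F_\gamma$ under which $\mathbb P(\boldsymbol Q\in\mathcal C)\to0$.

*Step 1: the prior.* Put $\delta'=\delta(1-\eta_0)$ and $a_0=1-(1-\delta')\eta$, so that $a_0/a\le1+\delta$. Choose a smooth even function $\chi$ supported in $(-1,1)$, with $|\chi|\le1$, $\int\chi=0$, and $\chi=1$ near zero. Set

$$f_0(x)=1-(1-\delta')\eta\sum_{j=1}^k\chi\{2(x-\tau_j)/g\}.$$

This density has quantiles $\tau_j$ and equals $a_0$ near each of them. Define

$$D=L^4\ell^\gamma,\qquad M_0=\lfloor\ell^{1-\gamma}/L^9\rfloor,\qquad M_1=\lfloor M_0/L\rfloor,\qquad M_2=\lceil\sqrt k\rceil .$$

Let $N$ be a power of two with $\ell^4\le ND<2\ell^4$. The *cells* are

$$J_{j,z}=\tau_j+n^{-1/2}D[z-1,z],\qquad |z|\le N .$$

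The *gap* $J'_m$ is the middle half of $[\tau_m,\tau_{m+1}]$, for $0\le m\le k$. By (3), for large $k$ these intervals have disjoint interiors and $f_0=a_0$ on every cell. Fix a smooth density $b$ supported in $(0,1)$, and let $b_J$ be its rescaling to a density on $J$.

Draw the following independently:

- $(x_1,\dots,x_k)$, the first $k$ coordinates of a Haar prior of length $2^{\lceil\log_2k\rceil}$ and amplitude $\ell^2$;
- for each $j$, $(\theta_{j,z})_{-N\le z<N}$ from the Haar prior of amplitude $L^2$.

Put $x_0=x_{k+1}=0$ and $\theta_{j,-N-1}=\theta_{j,N}=0$, and let

$$f=f_0-\frac1{\sqrt n}\sum_{m=0}^k(x_{m+1}-x_m)b_{J'_m}-\frac1{\sqrt n}\sum_{j=1}^k\sum_{|z|\le N}(\theta_{j,z}-\theta_{j,z-1})b_{J_{j,z}}. \tag{23}$$

Lemma C.2 gives $|x_j|\le C\ell^3$ and $|\theta_{j,z}|\le CL^3$. Hence

$$\|f-f_0\|_\infty\le C\ell^3/(\sqrt n\,g)+CL^3/D=o(\eta).$$

Since $\int f=1$, the prior is supported on smooth members of $\mathcal F_\gamma$ for large $k$.

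On the cells around $\tau_j$,

$$\sqrt n\{F(\tau_j+y/\sqrt n)-\tau_j\}=a_0y-x_j-G_j(y). \tag{24}$$

For $y\in D[z-1,z]$, the value $G_j(y)$ is a convex combination of $\theta_{j,z-1}$ and $\theta_{j,z}$, with weights depending only on $y$. Put $z_j=\lfloor x_j/(a_0D)+1/2\rfloor$. Then $|z_j|+M_0+M_1=o(N)$. Because $|G_j|=o(D)$, the root $y_j=\sqrt n(Q_j-\tau_j)$ of (24) satisfies

$$|y_j-z_jD|\le D. \tag{25}$$

*Step 2: an information bound in every cell.* Write $K_i=K_i(T,\cdot)$. The likelihood is $\prod_i\int K_if$. For a cell or gap $J$, define

$$\rho_i(J)=\int K_ib_J\Big/\int K_if_0 ,$$

which depends only on $T$. By (1), all these ratios lie in $[m_i,e^\varepsilon m_i]$, where $m_i=\min\{1,\min_J\rho_i(J)\}\in[e^{-\varepsilon},1]$. Put $c_i=c(m_i)$, as in Lemma 2.1.

Fix $f$ in the prior and a cell $J$. Let $\widetilde\rho_i=\int K_ib_J/\int K_if$, so that $\rho_i(J)=\{1+o(1)\}\widetilde\rho_i$ uniformly. The product

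$$\prod_i\{1+n^{-1/2}(\widetilde\rho_i-1)\}$$

is the transcript likelihood ratio of the density $(1-n^{-1/2})f+n^{-1/2}b_J$ to $f$. It therefore has mean one under $f$. Use $|\widetilde\rho_i-1|\le\lambda$ and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Markov's inequality gives

$$\mathbb P_f\Big\{\sum_i(\widetilde\rho_i-1)>n^{3/4}\Big\}\le\exp(\lambda^2-n^{1/4}).$$

There are at most $\sqrt n$ cells. By (6), outside an event of probability $o(L^{-2})$,

$$\frac1n\sum_i\{\rho_i(J)-c_i\}^2\le\kappa+o(1)\quad\text{simultaneously for all cells }J. \tag{26}$$

Define the observed information for a peak at position $z$ by

$$V_j(z)=\frac1n\sum_i\Big\{\sum_hd_{M_1}(h)\rho_i(J_{j,z+h})\Big\}^2$$

when $|z|\le N-M_1$, and set $V_j(z)=0$ otherwise. Then $0\le V_j\le C$. Let

$$\overline V_j=M_0^{-1}\sum_{0\le h<M_0}V_j(z_j+h).$$

Since $\sum_hd_{M_1}(h)=0$, we may replace $\rho_i$ by $\rho_i-c_i$. At most $M_0+2M_1$ cells enter $\overline V_j$, and $H_{M_1}\sim(1-\gamma)L$. On the event (26), Lemma C.1 gives

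$$\overline V_j\le\frac{\pi^2}{H_{M_1}^2}\frac{M_0+2M_1}{M_0}\{\kappa+o(1)\}=\frac{1+o(1)}{s^2}\quad\text{for all }j. \tag{27}$$

*Step 3: the protocol cannot favor the true positions.* We now replace $\overline V_j$ by $V_j(z_j)$, on average over $j$. Let $\mathsf p$ be the joint density of all Haar coefficients and $T$. For $M_2<j\le k-M_2$, let $\partial_j$ differentiate in the coefficient direction that adds $\psi_{M_2}(\cdot-j)$ to $x$. Put $\mathcal I_j=\mathbb E(\partial_j\log\mathsf p)^2$.

The likelihood is a polynomial in the coefficients and integrates to one. Its first two derivatives therefore integrate to zero, so $\mathcal I_j$ is the prior information plus the expected observed information. By Lemma C.2,

$$\mathcal I_j\le C\ell^{-3}+\frac Cn\sum_i\mathbb E\Big\{\sum_hd_{M_2}(h)\rho_i(J'_{j+h-1})\Big\}^2 .$$

Lemma C.1 and $\rho_i\le e^\varepsilon$ now give

$$k^{-1}\sum_j\mathcal I_j\le C/\ell^2. \tag{28}$$

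Put $R_j=V_j(z_j)-\overline V_j$, a bounded function of $(T,x_j)$. Take $j$ as above, $|l-j|>M_2$, and $0\le h<M_0$. Translate the coefficients by $a_0Dh$ in direction $j$. This replaces $z_j$ by $z_j+h$ and leaves $(T,x_l)$ fixed. It changes $\mathsf p$ in $L^1$ by at most

$$a_0Dh\int|\partial_j\mathsf p|\le DM_0\sqrt{\mathcal I_j}.$$

Therefore

$$|\mathbb E[\{V_j(z_j)-V_j(z_j+h)\}R_l]|\le CDM_0\sqrt{\mathcal I_j}.$$

Averaging over $h$ gives the same bound for $|\mathbb ER_jR_l|$. Only $O(k^{3/2})$ pairs $(j,l)$ have been excluded, and $DM_0\le\ell/L^5$. By (28) and Cauchy–Schwarz,

$$\mathbb E\Big(k^{-1}\sum_jR_j\Big)^2\le C(k^{-1/2}+L^{-5})=o(s^{-4}).$$

Together with (27), this proves

$$\mathbb E\Big\{\frac{s^2}k\sum_jV_j(z_j)-1\Big\}_+\to0. \tag{29}$$

*Step 4: reduction to $k$ coordinates.* Given $x$, let $v_j$ be the coefficient vector of $\psi_{M_1}(\cdot-z_j)$. Write the coefficient vector of $\theta_j$ as $\zeta_j+t_jv_j$, with $\zeta_j\perp v_j$. Let $Y$ consist of $T$, the coefficients of $x$, and all the $\zeta_j$.

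The conditional density $\mathsf p_Y$ of $\boldsymbol t$ is proportional to the prior times the likelihood. It has the regularity required in Lemma C.3. By (23),

$$-\Delta\log\mathsf p_Y\le\{1+o(1)\}\sum_jV_j(z_j)+\Xi ,$$

where $\Xi$ comes from the prior. Lemma C.2 gives $\Xi\ge0$ and $\mathbb E\Xi\le CkL^{-3}=o(k/s^2)$. Thus (29) implies (21).

Given $Y$, the root $y_j$ depends only on $t_j$. By (25), $\partial G_j/\partial t_j\ge1-1/H_{M_1}$ at the root. Implicit differentiation of (24) gives, uniformly,

$$\frac{dy_j}{dt_j}\ge\frac{1-1/H_{M_1}}{f(Q_j)}=\frac{1-o(1)}{a_0}.$$

Let $B_Y$ be the set of $\boldsymbol t$ in the support of $\mathsf p_Y$ for which $\boldsymbol Q\in\mathcal C$. A change of variables gives

$$\operatorname{size}(B_Y)\le\{1+o(1)\}a_0\sqrt n(1-\delta)r_n\le\{1-\delta^2+o(1)\}\sqrt{2\pi e}\,s .$$

Lemma C.3 completes the proof. □

## E PROOFS FOR THE REGULAR REGIME AND THE COROLLARY

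*Proof of Theorem 3.2.* In this proof, $s=1/\sinh(\varepsilon/2)$.

*Upper bound.* Run (8) on $\lceil\nu n\rceil$ users and sort the final thresholds. Sorting does not increase the Euclidean distance to $\boldsymbol Q$. As in (14),

$$n\,\mathbb E\|\boldsymbol q-\boldsymbol Q\|_2^2\le Ck\ell^2/\nu.$$

The other users apply OUE to the $k+1$ resulting categories. They send independent bits, with mean $1/2$ at their category and $1/(1+e^\varepsilon)$ elsewhere. Let $\pi_m$ be the category probabilities. The unbiased decoded bits are bounded and satisfy $\mathbb EZ_m^2=s^2+2\pi_m$ and $\mathbb EZ_mZ_l=0$ for $m\ne l$. By (18) and Chebyshev's inequality, the frequency estimates obey

$$n\|\widehat{\boldsymbol\pi}-\boldsymbol\pi\|_2^2\le\{1+o_{\mathbb P}(1)\}ks^2 .$$

Form $\widehat F(q_j)$ by cumulative summation and put $\widehat Q_j=q_j+\tau_j-\widehat F(q_j)$. Then

$$\widehat Q_j-Q_j=F(q_j)-\widehat F(q_j)+e_j,\qquad |e_j|\le\eta|q_j-Q_j| .$$

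Since $\gamma>1$, we have $n\,\mathbb E\|e\|_2^2=o(k)$. The map $\mathsf Dy=(y_1,y_2-y_1,\dots,y_k-y_{k-1})$ has determinant one and norm at most two. Hence

$$\{\theta:n\|\mathsf D(\theta-\widehat{\boldsymbol Q})\|_2^2\le(1+\delta)^2ks^2\}$$

has coverage tending to one uniformly. A ball of radius $\sqrt k$ has size at most $\sqrt{2\pi e}$, which gives the required size.

*Lower bound.* Fix $\vartheta\in(0,1)$, $A>0$, and a smooth density $b\le1/\vartheta$ with compact support in $(0,1)$. Let $b_m$ be its rescaling to $[\tau_m,\tau_{m+1}]$. Draw $t_1,\dots,t_k$ independently from the cosine-squared density on $[-A,A]$. Put $x_0=x_{k+1}=0$ and $x_j=\vartheta x_{j-1}+t_j$ for $1\le j\le k$, and let

$$f=1-n^{-1/2}\sum_{m=0}^k(x_{m+1}-x_m)b_m .$$

The $x_j$ are bounded. For large $k$, condition (3) therefore gives $f\in\mathcal F_\gamma$ and $Q_j=\tau_j+x_j/\sqrt n$. The map $\boldsymbol t\mapsto(x_1,\dots,x_k)$ has determinant one.

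The function $\rho_i=K_i/\int K_i$ has integral one and values in some interval $[u,e^\varepsilon u]$. Thus

$$\int(\rho_i-1)^2\le(1-u)(e^\varepsilon u-1)\le s^{-2}.$$

With $\rho_{im}=\int\rho_ib_m$, Jensen's inequality gives $\sum_m(\rho_{im}-1)^2\le(k+1)/(\vartheta s^2)$.

The likelihood contributes to $-\Delta\log\mathsf p_T$ at most

$$\frac{1+o(1)}n\sum_i\Big\|\nabla_{\boldsymbol t}\sum_{m=0}^k(x_{m+1}-x_m)(\rho_{im}-1)\Big\|_2^2 .$$

The map $\boldsymbol t\mapsto(x_{m+1}-x_m)_{m<k}$ is a finite section of the filter $(1-z)/(1-\vartheta z)$. Its squared norm is at most $1/\vartheta$, because $|1-\vartheta z|^2\ge\vartheta|1-z|^2$ on the unit circle. The term $m=k$ has a gradient of bounded norm. The display is therefore at most $\{1+o(1)\}k/(\vartheta s)^2$.

The prior contribution, divided by $k$, converges in $L^1$ to $\pi^2/A^2$. Lemma C.3 applies with $Y=T$ and with $s^{-2}$ replaced by $(\vartheta s)^{-2}+\pi^2/A^2$. Taking $\vartheta$ close to one and $A$ large proves the lower bound. □

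*Proof of Corollary 3.3.* Let $F_*$ be the distribution function of $f_*$. The change of variable $x\mapsto F_*(x)$ maps the stated class bijectively onto $\mathcal F_\gamma$ and preserves (1). The transformed quantiles lie within $\eta$ of the levels $\tau_j$. Intersecting a confidence set with this box, within $[0,1]^k$, preserves its coverage. Since $\eta\to0$ and $f_*$ is positive and uniformly continuous, the $k$th root of the Jacobian of the inverse map is

$$\{1+o(1)\}\prod_jf_*(Q_j^*)^{-1/k}$$

uniformly on the box. Both parts of the definition of a volume threshold transfer. □
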